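\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Laptwo}{\textsc{Lap}\textsubscript{2}}
\newcommand{\subhead}[1]{\vspace{0.04in}\noindent\textbf{#1.}}

\begin{document}

\title{A Short Proof of the \Laptwo{} Moment Bound\\ via a Cumulant Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \Laptwo{} accountant of Mohammady et al.\ treats differentially private stochastic gradient descent (DP-SGD) with Laplace noise and $\ell_2$ clipping. Their main theorem bounds the sum of the coordinate-wise moments accountants by its value at one explicit vector. The published proof differentiates the accountant twice, estimates the resulting sums, and then appeals to the theory of Schur-convex functions.

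We give a short, self-contained proof for the same range of parameters. The accountant of one coordinate, as a function of the gradient magnitude, is the cumulant generating function of a mean-zero random variable. The theorem then follows by integrating a one-line inequality. We also determine its scope. When all coordinates share a mini-batch, the same expression need not bound the accountant of the whole gradient vector, and we compute that accountant exactly.
\end{abstract}

\section{Introduction}

Gradients can reveal the records on which a model is trained. DP-SGD~\cite{abadi} limits this leakage by sampling a mini-batch, clipping each gradient and adding noise. With Laplace noise, the usual analysis charges for the $\ell_1$ norm of a gradient. In dimension $n$, this norm can reach $C\sqrt n$ after $\ell_2$ clipping at threshold $C$.

Mohammady et al.~\cite{lap2} work with moments of the privacy loss instead. They define the \emph{total moments accountant} as the sum of the accountants of the $n$ coordinates. Their main result~\cite[Theorem~III.7]{lap2}, which also appears in Yang et al.~\cite[Theorem~4.5]{plrvo}, bounds this sum by its value at the vector with entries $x_i=C(\sqrt i-\sqrt{i-1})$. The principal step is a verification of Schur-convexity from explicit first and second derivatives.

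Our observation is that this verification can be dropped. The coefficients in the one-coordinate formula are the probabilities of a random variable with mean zero. The formula is therefore a nonnegative mixture of the functions $t\mapsto\max\{t-s,0\}$, and for each of these the bound takes one line.

The contributions of this paper are the following.
\begin{enumerate}
\item A proof of the \Laptwo{} theorem (Theorem~\ref{thm:main}) that needs neither explicit derivatives of the accountant nor any theorem on majorization.
\item A brief derivation of the underlying moment formula for both orders of the adjacent datasets (Theorem~\ref{thm:moments}), so that no result from the privacy literature is assumed.
\item Separately from that proof, the exact accountant of the whole vector (Theorem~\ref{thm:joint}). It shows that the \Laptwo{} inequality is false if its left side is read as this joint quantity rather than as the sum defined in~\cite{lap2} (Proposition~\ref{prop:gap}).
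\end{enumerate}

\section{Preliminaries}

Throughout, $n\ge1$ is the dimension, $C>0$ the clipping threshold, $b>0$ the noise scale and $\zeta\in[0,1]$ the sampling probability. The moment order $\lambda$ is a positive integer, as the binomial sums in~\cite{lap2} require. We write $y_+=\max\{y,0\}$.

\subsection{The Subsampled Laplace Mechanism}

Fix the state of the model. Each record $r$ then has a clipped gradient $\mathbf g(r)\in\mathbb R^n$ with $\|\mathbf g(r)\|_2\le C$. On a dataset $d$, one step of the mechanism $M$ releases
\[
\bar{\mathbf G}=(\bar g_1,\dots,\bar g_n)=\sum_{r\in d}\xi_r\,\mathbf g(r)+W .
\]
Here the $\xi_r$ are Bernoulli$(\zeta)$, the noise $W$ has density $(2b)^{-n}e^{-\|z\|_1/b}$, and all these variables are independent. Dividing the output by a public batch size changes nothing below.

Two datasets are adjacent if one is the other with a record added. We write $\mathbf g=(g_1,\dots,g_n)$ for the clipped gradient of that record.

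\subsection{Moments Accounting Function}

If an output has densities $p$ and $q$ on two adjacent datasets, its moments accountant~\cite{abadi} is $\log I(p,q)$, where
\[
I(p,q)=\E_{z\sim p}\bigl[(p(z)/q(z))^{\lambda}\bigr]=\int p^{\lambda+1}q^{-\lambda}.
\]

\begin{definition}[Total and Joint Accountants]
\label{def:acc}
Given $\mathbf g$, let $\alpha_{\bar g_i}(\lambda)$ be the accountant of the single output $\bar g_i$, maximized over the other records and over the order of the two datasets. Following~\cite[Eq.~(III.6)]{lap2}, the \emph{total} accountant is
\[
\alpha_{\bar{\mathbf G}}(\lambda)=\sum_{i=1}^n\alpha_{\bar g_i}(\lambda).
\]
The \emph{joint} accountant $\alpha^{\mathrm{joint}}_{\mathbf g}(\lambda)$ is defined like $\alpha_{\bar g_i}(\lambda)$, with the whole vector as the output.
\end{definition}

\section{Problem Statement}
\label{sec:main}

For $t\ge0$ and $\eta=0,\dots,\lambda+1$, put
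\begin{align}
w_\eta&=\binom{\lambda+1}{\eta}(1-\zeta)^{\lambda+1-\eta}\zeta^\eta,\\
F(t,\eta)&=\frac{\eta\, e^{(\eta-1)t/b}+(\eta-1)\,e^{-\eta t/b}}{2\eta-1},\label{eq:F}\\
\varphi(t)&=\log\sum_{\eta=0}^{\lambda+1}w_\eta F(t,\eta).
\end{align}
These quantities describe the accountants exactly. The following formula is known (see Section~\ref{sec:related}), and Appendix~\ref{app:moments} proves it from the definitions.

\begin{theorem}[Subsampled Laplace Moments]
\label{thm:moments}
We have
\begin{equation}
\label{eq:moments}
\alpha^{\mathrm{joint}}_{\mathbf g}(\lambda)=\log\sum_{\eta=0}^{\lambda+1}w_\eta\prod_{i=1}^nF(|g_i|,\eta).
\end{equation}
In particular, the one-dimensional case gives $\alpha_{\bar g_i}(\lambda)=\varphi(|g_i|)$.
\end{theorem}

What remains is a question about a single function.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Problem Statement.} Which property of $\varphi$ forces $\sum_i\varphi(|g_i|)\le\sum_i\varphi(x_i)$ whenever $\|\mathbf g\|_2\le C$, and can it be read off from the formula?}}
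\end{center}

\subsection{The \Laptwo{} Bound via Cumulants}

We first write $\varphi$ as a mixture of threshold functions.

\begin{lemma}[Cumulant Form]
\label{lem:cgf}
We have $\varphi''\ge0$, and
\begin{equation}
\label{eq:taylor}
\varphi(t)=\int_0^C(t-s)_+\,\varphi''(s)\,ds\qquad(0\le t\le C).
\end{equation}
\end{lemma}

\begin{proof}
Draw $\eta$ with probability $w_\eta$, and then let
\[
Y=\begin{cases}
(\eta-1)/b&\text{with probability }\eta/(2\eta-1),\\
-\eta/b&\text{with probability }(\eta-1)/(2\eta-1).
\end{cases}
\]
(For $\eta=0$ the two probabilities are $0$ and $1$.) Then $Y$ has mean zero given $\eta$, and
\[
\varphi(t)=\log\E\, e^{tY}.
\]
Hence $\varphi(0)=0$ and $\varphi'(0)=\E Y=0$. Also $\varphi''(s)\ge0$, since it is the variance of $Y$ when its law is reweighted in proportion to $e^{sY}$. Equation~\eqref{eq:taylor} is now Taylor's formula.
\end{proof}

Next we prove the bound for one threshold.

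\begin{lemma}[Threshold Inequality]
\label{lem:hinge}
Let $\|\mathbf g\|_2\le C$ and $x_i=C(\sqrt i-\sqrt{i-1})$. For every $s\ge0$,
\[
\sum_{i=1}^n(|g_i|-s)_+\le\sum_{i=1}^n(x_i-s)_+ .
\]
\end{lemma}

\begin{proof}
Suppose that exactly $k$ of the $|g_i|$ exceed $s$. Their sum is at most $C\sqrt k$ by Cauchy--Schwarz, so the left side is at most
\[
C\sqrt k-ks=\sum_{i=1}^k(x_i-s)\le\sum_{i=1}^n(x_i-s)_+ .\qedhere
\]
\end{proof}

The two lemmas give the main theorem of~\cite{lap2}.

\begin{theorem}[The \Laptwo{} Bound]
\label{thm:main}
Let $x_i=C(\sqrt i-\sqrt{i-1})$, and let $F$ be as in~\eqref{eq:F}. For every $\mathbf g$ with $\|\mathbf g\|_2\le C$,
\[
\alpha_{\bar{\mathbf G}}(\lambda)\le\sum_{i=1}^n\log\sum_{\eta=0}^{\lambda+1}\binom{\lambda+1}{\eta}(1-\zeta)^{\lambda+1-\eta}\zeta^\eta F(x_i,\eta).
\]
\end{theorem}

\begin{proof}
Multiply the inequality of Lemma~\ref{lem:hinge} by $\varphi''(s)\ge0$ and integrate over $[0,C]$. All $|g_i|$ and $x_i$ lie in $[0,C]$, so~\eqref{eq:taylor} gives $\sum_i\varphi(|g_i|)\le\sum_i\varphi(x_i)$. By Theorem~\ref{thm:moments}, this is the claim.
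\end{proof}

\section{Analysis}

\subsection{Comparison with the Original Proof}

Section~\ref{sec:main} and Appendix~\ref{app:moments} contain the entire argument. It shares with~\cite{lap2} the moment formula and the estimate $C\sqrt k$ for a sum of $k$ coordinates. Table~\ref{tab:compare} lists what has been replaced. The main saving is that the identity $\varphi(t)=\log\E e^{tY}$, with $\E Y=0$, makes the calculations of~\cite[Appendix~A-B]{lap2} unnecessary. That appendix also mentions a second route, through Schur-convexity of sums of convex functions, but the convexity it needs comes from the same calculations.

\begin{table}[ht]
\centering
\footnotesize
\caption{Steps of the original proof and their replacements.}
\label{tab:compare}
\begin{tabular}{p{0.53\linewidth}p{0.36\linewidth}}
\toprule
\textbf{Mohammady et al.~\cite{lap2}}&\textbf{This paper}\\
\midrule
Formulas for $F'$ and $F''$, a termwise proof of $FF''\ge(F')^2$, and Cauchy--Schwarz over $\eta$&A variance is nonnegative\\[3pt]
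A separate proof of monotonicity, by cases on $\eta$&$\E Y=0$\\[3pt]
The Schur--Ostrowski criterion, and the passage from majorization to weak majorization&Taylor's formula and Lemma~\ref{lem:hinge}\\[3pt]
A theorem of~\cite{mtz} to compare the two orders of the datasets&Its reflection argument, shortened by a geometric sum\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Privacy Accounting: Total vs Joint}

The conversion of moments into an $(\epsilon,\delta)$ guarantee~\cite{abadi} uses the accountant of everything that is released. In the worst case this is
\[
\alpha_M(\lambda)=\max_{\|\mathbf g\|_2\le C}\alpha^{\mathrm{joint}}_{\mathbf g}(\lambda).
\]
The total and joint accountants agree if $n=1$ or $\zeta\in\{0,1\}$. They also agree for the variant of $M$ in which each coordinate draws its own independent mini-batch, because $I$ is multiplicative over product densities. In those cases Theorem~\ref{thm:main} bounds the whole release.

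In DP-SGD, one sampling decision serves all coordinates. This is why the product in~\eqref{eq:moments} lies inside the sum. The maximum can still be found exactly, as we prove in Appendix~\ref{app:joint}.

\begin{theorem}[Exact Joint Accountant]
\label{thm:joint}
We have
\begin{align}
\alpha_M(\lambda)&=\log\sum_{\eta=0}^{\lambda+1}w_\eta\,F\bigl(C/\sqrt n,\eta\bigr)^n\label{eq:exact}\\
&\le\log\sum_{\eta=0}^{\lambda+1}w_\eta\exp\Bigl(\frac{\eta(\eta-1)C^2}{2b^2}\Bigr),\label{eq:gauss}
\end{align}
and~\eqref{eq:exact} tends to~\eqref{eq:gauss} as $n\to\infty$ with the other parameters fixed.
\end{theorem}

Expression~\eqref{eq:gauss} is the accountant of subsampled Gaussian noise of variance $b^2$~\cite[Section~3.3]{mtz}, whereas the Laplace noise has variance $2b^2$. The next result, proved in Appendix~\ref{app:gap}, compares~\eqref{eq:exact} with the \Laptwo{} bound.

\begin{proposition}[Failure of the Joint Reading]
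\label{prop:gap}
Let $n\ge2$, $0<\zeta<1$ and $C,b>0$. For all sufficiently large $\lambda$,
\[
\alpha_M(\lambda)>\sum_{i=1}^n\varphi(x_i).
\]
For $n=4$, $\zeta=0.1$ and $C/b=2$, this holds already at $\lambda=1$.
\end{proposition}

Thus Theorem~\ref{thm:main} holds for the total accountant, as stated in~\cite{lap2}, but cannot be extended to the joint one. With a shared mini-batch, \eqref{eq:exact} should be used instead. We make no claim about the particular privacy budgets reported in the experiments of~\cite{lap2}.

\section{Related Work}
\label{sec:related}

\subhead{DP-SGD with Laplace Noise}
Theorem~\ref{thm:main}, the vector $(x_i)$ and the estimate $C\sqrt k$ are due to Yang et al.~\cite{plrvo} and Mohammady et al.~\cite{lap2}. Both papers argue through Schur-convexity, and we know of no other proof in the literature.

\subhead{Subsampled Moments}
The function $F$ comes from Mironov's formula for the R\'enyi divergence between shifted Laplace laws~\cite{mironov}. The reduction to a two-component mixture and its binomial expansion appear in Mironov, Talwar and Zhang~\cite{mtz}; see also Zhu and Wang~\cite{zhuwang} and Steinke~\cite{steinke}. The reflection and the inequality $uv\ge1$ in Appendix~\ref{app:moments} are taken from~\cite[Section~3.1]{mtz}, which covers all real orders. Our only change is that, at integer orders, a geometric sum replaces their derivative estimate.

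\subhead{Convexity and Majorization}
Convexity of cumulant generating functions is a textbook fact. Reducing a convex inequality to the functions $(t-s)_+$ goes back to Hardy, Littlewood and P\'olya~\cite{hlp}. Lemma~\ref{lem:hinge} is the threshold form of weak majorization, and its integrated form is an instance of the Tomi\'c--Weyl inequality; see~\cite{moa}. What we add is the variable $Y$, which lets these devices apply without calculation.

\subhead{Laplace Noise in High Dimensions}
The bound~\eqref{eq:gauss} also follows from~\eqref{eq:moments} and the result of Bun and Steinke~\cite{bunsteinke} that $\epsilon$-DP implies $\epsilon^2/2$-zero-concentrated DP. The Gaussian limit is in keeping with the central limit theorem of Dong, Su and Zhang~\cite{dsz}. Rose and Oprea~\cite{rose} study worst-case Laplace shifts under norm constraints in the setting of certified robustness.

\section{Conclusion}

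The \Laptwo{} bound rests on two facts: the one-coordinate accountant is the cumulant generating function of a mean-zero variable, and any $k$ coordinates of a clipped gradient have total magnitude at most $C\sqrt k$. Taylor's formula joins them. The same variable identifies the worst gradient for the joint accountant, which is the quantity needed when the coordinates share a mini-batch.

\appendices
\section{Omitted Proofs}

After dividing the output, the gradients and $C$ by $b$, we may assume $b=1$.

\subsection{Proof of Theorem~\ref{thm:moments}}
\label{app:moments}

\begin{proof}
Let $\mu_0$ and $\mu_1$ be the densities of $W$ and $W+\mathbf g$. Put $L=\mu_1/\mu_0$ and $u=1-\zeta+\zeta L$. Both $L$ and $1/L$ are bounded, so all integrals below are finite.

If there are no other records, the two output densities are $\mu_0$ and $u\mu_0$. Other records replace this pair by a mixture of its translates. This cannot increase $I$, which is translation invariant and jointly convex (its integrand $q\,(p/q)^{\lambda+1}$ is the perspective of a convex function). So the accountant is $\log\max\{A,B\}$, where
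\[
A=\int\mu_0\,u^{\lambda+1},\qquad B=\int\mu_0\,u^{-\lambda}.
\]

\emph{The larger moment is $A$.} Let $S(y)=1+\sum_{j=1}^{\lambda}(y^j+y^{-j})$, so that $y^{\lambda+1}-y^{-\lambda}=(y-1)S(y)$. The reflection $z\mapsto\mathbf g-z$ swaps $\mu_0$ with $\mu_1$ and turns $u$ into $v=1-\zeta+\zeta/L$. Applying it on the region $\{L<1\}$ gives
\begin{align*}
A-B&=\zeta\int(\mu_1-\mu_0)\,S(u)\\
&=\zeta\int_{\{L>1\}}(\mu_1-\mu_0)\bigl(S(u)-S(v)\bigr).
\end{align*}
On $\{L>1\}$ we have $v\le1$, and $uv\ge L^{\zeta}L^{-\zeta}=1$ by the weighted AM--GM inequality. Thus $1\le1/v\le u$. As $S$ increases on $[1,\infty)$, we get $S(v)=S(1/v)\le S(u)$, and so $A\ge B$.

\emph{The value of $A$.} By the binomial theorem, $A=\sum_\eta w_\eta\int\mu_0L^\eta$. Each integral is a product over the coordinates. With $t=|g_i|$, splitting the line at $0$ and $t$ shows that the $i$th factor is
\begin{align*}
&\frac12\int_{\mathbb R}e^{(\eta-1)|z|-\eta|z-t|}\,dz\\
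&\quad=\frac12\Bigl(e^{-\eta t}+\frac{e^{(\eta-1)t}-e^{-\eta t}}{2\eta-1}+e^{(\eta-1)t}\Bigr)=F(t,\eta).
\end{align*}
This proves~\eqref{eq:moments}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}
\label{app:joint}

\begin{proof}
Fix $\eta$ and let $\psi(t)=\log F(t,\eta)$. This is the cumulant generating function of $Y$ given $\eta$, so $\psi(0)=\psi'(0)=0$ and $\psi$ is nondecreasing on $[0,\infty)$. The variance of the reweighted two-point law is
\[
\psi''(t)=\frac{\eta(\eta-1)\,e^{-t}}{F(t,\eta)^2},
\]
which is therefore nonincreasing on $[0,\infty)$. For $h(y)=\psi(\sqrt y)$ we have
\[
h'(y)=\frac12\int_0^1\psi''(\theta\sqrt y)\,d\theta .
\]
So $h$ is nondecreasing and concave, with $h(0)=0$ and $h'(0)=\eta(\eta-1)/2$. It follows that
\[
\log\prod_{i=1}^nF(|g_i|,\eta)=\sum_{i=1}^nh(g_i^2)\le n\,h(C^2/n)\le C^2h'(0).
\]
The vector with all entries $C/\sqrt n$ gives equality in the first inequality for every $\eta$ at once. Moreover $n\,h(C^2/n)\to C^2h'(0)$ as $n\to\infty$. Substituting in~\eqref{eq:moments} proves all three claims.
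\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}

\begin{proof}
Let $\kappa(t)=\log(1-\zeta+\zeta e^t)$. For $t\ge0$ and every integer $\eta\ge0$ we have $\frac12e^{(\eta-1)t}\le F(t,\eta)\le e^{\eta t}$. The binomial theorem and~\eqref{eq:exact} then give
\begin{align*}
\sum_i\varphi(x_i)&\le(\lambda+1)\sum_i\kappa(x_i),\\
\alpha_M(\lambda)&\ge(\lambda+1)\,\kappa(C\sqrt n)-C\sqrt n-n\log2 .
\end{align*}
The function $\kappa$ is strictly convex with $\kappa(0)=0$, and the $n\ge2$ positive numbers $x_i$ sum to $C\sqrt n$. Hence $\kappa(C\sqrt n)>\sum_i\kappa(x_i)$, which proves the first claim.

Now take $n=4$, $\zeta=0.1$, $C=2$ and $\lambda=1$. Then $w_2=0.01$ and $F(t,0)=F(t,1)=1$. The function $F(t,2)=(2e^t+e^{-2t})/3$ increases on $[0,\infty)$, with $1.85<F(1,2)<1.86$ and $F(2,2)<4.94$. Since $x_1=2$ and $x_2,x_3,x_4<1$, the inequality $\log(1+y)\le y$ gives
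\[
\sum_i\varphi(x_i)<0.01\,(3.94+3\cdot0.86)<0.07 .
\]
On the other hand, \eqref{eq:exact} gives
\[
\alpha_M(1)>\log\bigl(1+0.01\,(1.85^4-1)\bigr)>0.1 .\qedhere
\]
\end{proof}

\end{document}
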